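# A Maximally Succinct Subset of DNNF with Renaming, Negation, Bounded Conjunction and Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

No language on the knowledge compilation map supports negation, bounded conjunction and forgetting together in polytime. We ask how succinct a language with all three can be. We first show that the OBDDs which stay small under every variable order support all three, as well as variable renaming and every query of the map. We then prove, with no complexity assumption, that no subset of DNNF supporting these four transformations is strictly more succinct. Moreover, every such subset can be simulated by our language in quasi-polynomial size, and this cannot be improved to polynomial size. The two optimality results extend to arbitrary subsets of NNF under circuit lower bound assumptions for Clique and for 3-SAT, respectively.

## 1. Introduction

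Darwiche and Marquis (2002) advise a system designer to list the operations that an application needs, and then to pick the most succinct language that supports them. One of the most natural lists is negation (¬**C**), bounded conjunction (∧**BC**), forgetting (**FO**) and the renaming of variables. These are the operations needed to evaluate a first-order query on relations encoded by propositional sentences.

The map has no entry for this list. The language $\mathtt{OBDD}_<$ lacks forgetting, while `DNNF`, `DNF`, `PI` and `MODS` lack negation. Later proposals also fall short. Sentential and tree decision diagrams lack forgetting (Darwiche, 2011; Capelli et al., 2026). Switch-lists have forgetting and negation but lack bounded conjunction (Čepek & Chromý, 2020; Mengel, 2022). Truth tables support the whole list, but cannot even represent a long term succinctly. Negative results have been obtained for particular languages and ranges of languages; see Kahdian et al. (2027) for a recent collection.

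The goal of this paper is to find the limit of what such a language can represent. The answer comes from a variation on a definition in the map. There, `OBDD` is the *union* of the languages $\mathtt{OBDD}_<$. We consider their *meet* in the succinctness ordering, which we call $\mathtt{OBDD}_\forall$. It supports all sixteen operations of the map except unbounded conjunction and disjunction.

Our main contribution is a converse. Among subsets of `DNNF` that support the four transformations, none is strictly more succinct than $\mathtt{OBDD}_\forall$, and none improves on it by more than a quasi-polynomial on any function. Outside `DNNF`, the same holds under the hardness assumptions of Section 5. The first statement has the form of Lindström's (1969) characterization of first-order logic: a language that extends ours and keeps its closure properties is equivalent to it.

Section 2 defines the language, Section 3 compares its succinctness with that of others, and Section 4 treats its queries and transformations. Section 5 states the optimality results and Section 6 concludes. All proofs are in Appendix A.

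## 2. The $\mathtt{OBDD}_\forall$ Language

We use the definitions of Darwiche and Marquis (2002). A *language* is a subset of `NNF` that can express every Boolean function. The size $|\Sigma|$ of a sentence is its number of edges, and we do not charge for the length of variable names. We write $\mathbf L_1\le\mathbf L_2$ when every sentence of $\mathbf L_2$ has a polysize equivalent in $\mathbf L_1$, and $\mathbf L_1<\mathbf L_2$ when the converse also fails. Logarithms are in base 2.

**Definition 2.1 (Width)** *For a Boolean function $f$ and a finite set $X$ of variables, $w_X(f)$ is the number of distinct functions $f\mid a$, where $a$ ranges over the assignments to $X$. The width of $f$ is $w(f)=\max_X w_X(f)$.*

**Definition 2.2** *The language $\mathtt{OBDD}_\forall$ consists of the `OBDD` sentences $\Sigma$ with $w(\Sigma)\le|\Sigma|+1$.*

Any OBDD can be brought into $\mathtt{OBDD}_\forall$ by *padding*, that is, by repeatedly replacing $\Sigma$ with $(z\wedge\Sigma)\vee(\neg z\wedge\Sigma)$ for a fresh variable $z$. The size of a sentence thus serves as a bound on its width. Like determinism, the defining condition is semantic, and our algorithms never need to test it.

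Functions of polynomial width are those that Wegener (2000) calls *nice*. A function with $m$ models has width at most $m+1$. Symmetric functions have polynomial width, as do linear equations, inequalities and congruences with polynomially bounded integer coefficients. In contrast, $\bigwedge_{i=1}^n(x_i\leftrightarrow y_i)$ has width at least $2^n$.

**Definition 2.3 (RN)** *A language satisfies **RN** iff, given one of its sentences and a permutation of the variables, one can compute in polytime a sentence of the language equivalent to the renamed sentence.*

Every language of the map other than $\mathtt{OBDD}_<$ satisfies **RN** trivially.

**Definition 2.4** *A language is first-order closed iff it satisfies **RN**, ¬**C**, ∧**BC** and **FO**.*

## 3. On the Succinctness of $\mathtt{OBDD}_\forall$

**Proposition 3.1**

*(a) $\mathtt{OBDD}_\forall\le\mathbf L$ iff the sentences of $\mathbf L$ have width polynomial in their size. If $\mathbf L$ satisfies **RN**, then for any order $<$ this is also equivalent to $\mathtt{OBDD}_<\le\mathbf L$.*

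*(b) $\mathtt{OBDD}_<<\mathtt{OBDD}_\forall<\mathtt{MODS}$, and $\mathtt{OBDD}_\forall$ is incomparable with each of `DNF`, `CNF`, `PI` and `IP`.*

The new language therefore fits into the last link of the map's chain from `DNNF` down to `MODS`.

## 4. Querying and Transforming

**Proposition 4.1** *$\mathtt{OBDD}_\forall$ satisfies **CO**, **VA**, **CE**, **IM**, **EQ**, **SE**, **CT** and **ME**. It satisfies **RN**, and its other transformations are as in the last row of Table 1. In particular, it is first-order closed.*

| **L** | **CD** | **FO** | **SFO** | ∧**C** | ∧**BC** | ∨**C** | ∨**BC** | ¬**C** |
|---|---|---|---|---|---|---|---|---|
| $\mathtt{OBDD}_<$ | √ | • | √ | • | √ | • | √ | √ |
| `DNF` | √ | √ | √ | • | √ | √ | √ | • |
| `PI` | √ | √ | √ | • | • | • | √ | • |
| `MODS` | √ | √ | √ | • | √ | • | • | • |
| $\mathtt{OBDD}_\forall$ | √ | √ | √ | • | √ | • | √ | √ |

Table 1: Supported (√) and unsupported (•) transformations. The first four rows are from Darwiche and Marquis (2002).

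The algorithms use known ingredients. An OBDD can be reordered in time polynomial in the sizes of its input and output (Savický & Wegener, 1997), and forgetting is easy when the forgotten variables come last (see Fargier & Marquis, 2006). What makes them combine is that forgetting never increases $w$. For a fixed order, by contrast, the general bound on the width after forgetting is exponential (Capelli & Mengel, 2019).

## 5. On the Optimality of $\mathtt{OBDD}_\forall$

Our results are unconditional for languages $\mathbf L$ with $\mathtt{DNNF}\le\mathbf L$. This covers all subsets of `DNNF`, the class containing every target compilation language of the map except `PI`.

Some assumption is needed for arbitrary languages, because `NNF` itself is first-order closed if P = NP. We use the following two.

- **(H1)** For every $a$ there is a $k\ge4$ such that, for all large $N$, $k$-Clique on $N$ vertices has no circuit of size $N^{(\log k)^a}$.
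- **(H2)** There is an $\varepsilon>0$ such that, for all large $N$, 3-SAT on $N$ variables has no circuit of size $2^{N^\varepsilon}$.

We do not use the Exponential Time Hypothesis, which has recently been reported to be false (see Kundu et al., 2026). Our assumptions rule out only much larger speed-ups.

**Proposition 5.1 (Maximality)** *Let $\mathbf L$ be first-order closed, and suppose that $\mathtt{DNNF}\le\mathbf L$ or that (H1) holds. If $\mathbf L\le\mathtt{OBDD}_\forall$, then $\mathtt{OBDD}_\forall\le\mathbf L$.*

Hence $\mathtt{OBDD}_\forall$ cannot be enlarged by any family of functions of superpolynomial width, however slowly the exponent grows. The next result also covers languages that do not extend $\mathtt{OBDD}_\forall$.

**Proposition 5.2 (Quasi-polynomial simulation)** *Let $\mathbf L$ be first-order closed, and suppose that $\mathtt{DNNF}\le\mathbf L$ or that (H2) holds. Then every $\Sigma\in\mathbf L$ has an equivalent $\mathtt{OBDD}_\forall$ sentence of size $2^{(\log(|\Sigma|+2))^{O(1)}}$.*

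When $\mathtt{DNNF}\le\mathbf L$, both proofs use only that the four transformations increase size polynomially. Their running time plays no role.

The idea behind Proposition 5.1 is as follows. In a first-order closed language, one can say that two assignments induce the same subfunction of $f$. If $f$ has large width, this yields a cheap equality test on a large set of assignments, each of which can store $k$ elements of a field $\mathbb F_p$. With $2\log k$ equality tests one can read the element at a variable address. A balanced conjunction of these tests has depth about $\log\log k$, so it costs only $p^{(\log k)^{O(1)}}$. This is too little for a device that expresses arbitrary ternary constraints on $k$ field elements.

**Proposition 5.3 (Sharpness)**

*(a) For each of ¬**C**, ∧**BC** and **FO**, some subset of `DNNF` satisfies **RN** and the other two, and is strictly more succinct than $\mathtt{OBDD}_\forall$.*

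*(b) Some first-order closed $\mathbf L\subseteq\mathtt{DNNF}$ has $\mathtt{OBDD}_\forall\not\le\mathbf L$.*

By (b), the hypothesis $\mathbf L\le\mathtt{OBDD}_\forall$ cannot be removed from Proposition 5.1, and the bound of Proposition 5.2 cannot be made polynomial.

## 6. Conclusion

We have added a language to the map and shown that its position is forced. Within `DNNF`, a designer who needs renaming, negation, bounded conjunction and forgetting can use $\mathtt{OBDD}_\forall$. No alternative dominates it, none saves more than a quasi-polynomial in size, and all eight queries come at no further cost. Under (H1) and (H2), the same is true throughout `NNF`. We do not know whether **RN** can be omitted from Proposition 5.1.

## Appendix A. Proofs

We write $x_V$ for the restriction of an assignment $x$ to $V$. For a fixed $f$ and assignments $a,a'$ to $V$, we write $a\sim_V a'$ when $f\mid a=f\mid a'$. We use the following immediate fact:

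> **(S)** If $V\subseteq X$, $x\in\{0,1\}^X$ and $a\sim_V x_V$, then replacing $x_V$ by $a$ keeps $x$ in its $\sim_X$-class.

**Lemma A.1** *Negation and renaming preserve width. Conditioning and forgetting do not increase it. Moreover, $w(f\wedge g)\le w(f)w(g)$.*

**Proof:** The function $\exists Y.f$ does not depend on $Y$, so it suffices to consider sets $X$ disjoint from $Y$. For an assignment $a$ to such an $X$, we have $(\exists Y.f)\mid a=\exists Y.(f\mid a)$, which is determined by $f\mid a$. Conditioning is treated in the same way. The pair $(f\mid a,g\mid a)$ determines $(f\wedge g)\mid a$. The other claims are clear. □

**Lemma A.2** *A function of $n$ variables and width $w$ has an OBDD with at most $nw$ decision nodes in every order. Given any OBDD $\Sigma$ for it, this OBDD can be computed in time polynomial in $|\Sigma|$ and $w$.*

**Proof:** Build the diagram level by level, keeping one partial assignment for each subfunction. Extend each kept assignment by both values of the next variable. Detect duplicates by conditioning $\Sigma$ and testing equivalence in the order of $\Sigma$. This takes $O(nw^2)$ tests. □

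Now fix a first-order closed language $\mathbf L$. Constants in $O(\cdot)$ may depend on $\mathbf L$ and on nothing else. The *cost* of a function is 2 plus the least size of an $\mathbf L$-sentence for it. A function of cost $s$ depends on fewer than $s$ variables.

An *expression* is a tree whose leaves are functions, called *atoms*. Its inner nodes are renamings, negations, binary connectives, and existential or universal quantifications of sets of variables.

**Lemma A.3** *There is a constant $c$ with the following property. Given an expression of depth $d\ge1$, and $\mathbf L$-sentences of size at most $M\ge2$ for its atoms, one can compute an $\mathbf L$-sentence for the expression in time $M^{c^d}$.*

**Proof:** Each inner node takes a bounded number of polytime transformations. The claim follows by induction on $d$. □

We always arrange a conjunction of $m$ expressions as a balanced tree, which adds $\lceil\log m\rceil$ to the depth. We also use that $\sim_V$ is defined by an expression of constant depth over the atom $f$:
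$$E_V(x,x')\;=\;\forall u\,\big(f(x_V,u)\leftrightarrow f(x'_V,u)\big).$$
Here $x'$ is a copy of $x$, and $u$ is a fresh copy of the variables of $f$ outside $V$.

The next lemma is in the spirit of extraction from block sources (Chor & Goldreich, 1988).

**Lemma A.4** *Let $p$ be a prime, $n\le p$, and $R\subseteq\{0,1\}^n$ with $|R|\ge(8p^3)^k$. There are disjoint sets $B_1,\dots,B_k$ of coordinates, and linear forms $h_j$ over $\mathbb F_p$ in the coordinates of $B_j$, such that $h=(h_1,\dots,h_k)$ maps $R$ onto $\mathbb F_p^k$.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. Let $P=2p^2$, and call a prefix *heavy* if at least $P$ members of $R$ extend it. The empty prefix is heavy, and heavy prefixes have length less than $n$.

Each member of $R$ has a longest heavy prefix, and each heavy prefix plays this role for fewer than $2P$ members. So for some $i$ there are at least $|R|/(2Pn)\ge|R|/(4p^3)$ heavy prefixes of length $i$. Let $B_k=\{i+1,\dots,n\}$.

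A random affine form on $B_k$ takes uniform, pairwise independent values on distinct vectors. By Chebyshev's inequality, the suffixes of a given heavy prefix miss a given value with probability at most $p/P$. They therefore take all values with probability at least $1-p^2/P=1/2$. Dropping the constant term does not affect this event.

Hence one linear form $h_k$ takes all values on the suffixes of each of at least $|R|/(8p^3)$ prefixes. Apply the induction hypothesis to this set of prefixes. □

Let $G$ be $\mathbb Z$ or $\mathbb F_p$ with $p$ odd. For $k\ge2$ and $r=\lfloor\sqrt{k/2}\rfloor$, define
$$\mathit{Par}_k(G)=\big\{\big(v_1,\dots,v_r,\ (v_iv_j)_{1\le i,j\le r},\ 0,\dots,0\big): v\in G^r\big\}\subseteq G^k .$$
The following lemma adapts the Sidon set method for monotone arithmetic circuits (Schnorr, 1976; Gashkov & Sergeev, 2012).

**Lemma A.5** *Let $h:\{0,1\}^X\to G^k$ be linear. Suppose that a function of $X$ has a `DNNF` sentence of size $m$, and that $h$ maps its models onto a set $S\subseteq\mathit{Par}_k(G)$. Then $|S|=O((m+1)(|X|+1))$.*

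**Proof:** We first show that $S$ contains no *parallelogram* $s,\,s+d,\,s+d',\,s+d+d'$ with $d,d'\ne0$. Let $\delta,\delta'$ consist of the first $r$ coordinates of $d,d'$. Both are nonzero, since these coordinates determine a point of $S$. The product coordinates give $\delta_i\delta'_j+\delta_j\delta'_i=0$ for all $i,j$. Choose $i$ with $\delta_i\ne0$. Taking $j=i$ gives $\delta'_i=0$, and then the other $j$ give $\delta'=0$, a contradiction.

Condition away any variable outside $X$, and smooth the sentence so that its root mentions all of $X$. It now has $O((m+1)(|X|+1))$ edges. For a node $v$, let $I_v$ be the set of $h$-values of its models over $\mathit{Vars}(v)$, with the other variables set to 0. Then:

- $|I_v|\le1$ at a leaf, and $I_v=S$ at the root;
- at an or-node, $I_v$ is the union of the children's sets;
- at an and-node, $I_v$ is the sumset of the children's sets.

If $|I_v|\ge2$, at most one vector $g$ satisfies $g+I_v\subseteq S$, since two would give a parallelogram.

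Assume $|S|\ge2$ and fix $s\in S$. Walk down from the root with $g=0$, maintaining $|I_v|\ge2$ and $s\in g+I_v\subseteq S$. At an and-node, write $s-g$ as a sum of one element for each child. Move to a child $u$ with $|I_u|\ge2$, and add the other summands to $g$. At an or-node, choose a child $u$ with $s-g\in I_u$. Move to $u$ if $|I_u|\ge2$, and stop otherwise.

The walk cannot reach a leaf, so it stops at some edge $(v,u)$. The node $v$ determines $g$, and the singleton $I_u$ then determines $s$. Hence $|S|$ is at most the number of edges. □

**Lemma A.6** *Suppose that $\mathbf L\le\mathtt{OBDD}_\forall$ and $\mathtt{OBDD}_\forall\not\le\mathbf L$. There is a constant $a$ such that, for every $k=2^\ell$ with $\ell\ge2$, the following exist for infinitely many primes $p$:*

- *a set $X$ of at most $p$ variables, and a linear map $h=(h_1,\dots,h_k):\{0,1\}^X\to\mathbb F_p^k$;*
- *a set $R\subseteq\{0,1\}^X$ with $h(R)=\mathbb F_p^k$;*
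- *a function $\mathit{Read}(x,j,z)$ of cost at most $p^{\ell^a}$, where the index $j$ and the element $z\in\mathbb F_p$ are written in binary.*

*They satisfy:*

1. *$\mathit{Read}(x,j,h_j(x))$ holds for all $x$ and $j$;*
2. *for $x\in R$, $\mathit{Read}(x,j,z)$ holds only if $z=h_j(x)$.*

**Proof:** By Proposition 3.1(a), there are functions $f$ of arbitrarily large cost $s$ with $w(f)>s^{4k}$. Take one with $s\ge\max(128,k2^k)$, and a prime $p$ with $s\le p\le2s$. Choose a set $X$ of $n<s$ variables with $w_X(f)>s^{4k}$.

*An equality test.* Give the variables of $X$ independent uniform weights $\omega_i\in\{1,\dots,2n\}$, and put $\omega(x_V)=\sum_{i\in V}\omega_ix_i$. The isolation lemma (Mulmuley, Vazirani, & Vazirani, 1987) states that any fixed nonempty set of assignments then has a unique member of minimum weight with probability at least $1/2$.

Fix weights for which this happens in at least half of the $\sim_X$-classes, and let $R$ be the set of these unique minimizers. Then $|R|\ge s^{4k}/2\ge(8p^3)^k$. For $V\subseteq X$ define
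$$\mathit{Eq}_V(x,x')\;=\;E_V(x,x')\wedge\big[\omega(x_V)=\omega(x'_V)\big].$$
This holds whenever $x_V=x'_V$. For $x\in R$ the converse is also true. Indeed, by (S), replacing $x_V$ by $x'_V$ gives an assignment with the same class and the same weight as $x$, and this must be $x$ itself.

*Addressing.* Take the blocks $B_j$ and forms $h_j$ from Lemma A.4. Add any unused variables to the first block with coefficient 0, so that the blocks partition $X$. Index the blocks by $j\in\{0,1\}^\ell$.

For $1\le t\le\ell$ and $e\in\{0,1\}$, let $V_{t,e}$ be the union of the blocks whose index has $t$-th bit different from $e$. Thus $\bigcup_tV_{t,j_t}=X\setminus B_j$. Put $g=\sum_jh_j$, and define
$$\mathit{Read}(x,j,z)=\exists x'\Big([x'_{B_j}=0]\ \wedge\ [z=g(x)-g(x')]\ \wedge\ \bigwedge_{t,e}\big(j_t=e\to\mathit{Eq}_{V_{t,e}}(x,x')\big)\Big).$$

Let $x'$ be $x$ with the block $B_j$ set to zero. This $x'$ is a witness for $z=h_j(x)$, which proves (1). If $x\in R$, the equality tests force every witness to agree with $x$ outside $B_j$. So this $x'$ is the only possible witness, which proves (2).

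*Cost.* Besides $f$ and literals, there are three kinds of atoms, each with $O(p)$ variables.

- The weight equations have width at most $4n^2+1$. A subfunction is determined by the partial difference of the weights.
- The atom $[x'_{B_j}=0]$, a function of $x'$ and $j$, has width at most $k2^k\le p$. A subfunction is determined by the assigned bits of $j$ and the set of blocks in which a 1 has been assigned.
- The atom $[z=g(x)-g(x')]$ has width at most $2p^2$. A subfunction is determined by a partial sum modulo $p$ and the assigned bits of $z$.

Since $\mathbf L\le\mathtt{OBDD}_\forall$, all atoms have cost $p^{O(1)}$, with an exponent independent of $k$. The expression has depth $\log\ell+O(1)$. By Lemma A.3, its cost is at most $p^{\ell^a}$ for a constant $a$. □

The last lemma does not assume $\mathbf L\le\mathtt{OBDD}_\forall$.

**Lemma A.7** *There is a constant $a$ with the following property. Let $N=2^\nu$ with $\nu\ge2$, and let $f$ have cost $s$ and width greater than $s^{8N^3}$. Given a smallest $\mathbf L$-sentence for $f$ and a suitable set $V$ of its variables, every 3-CNF on $N$ variables can be translated into $\mathbf L$ in time $s^{\nu^a}$.*

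**Proof:** Put $b=8N^3$. Choose a set $X$ of $n<s$ variables with $w_X(f)>s^b$, and let $R$ consist of the lexicographically least member of each $\sim_X$-class.

The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that a subset of $\{0,1\}^n$ with more than $\sum_{i<b}\binom ni$ members realizes all patterns on some $b$ coordinates. As $|R|>(n+1)^b$, the set $R$ realizes all patterns on some $V\subseteq X$ with $|V|=b$. In particular, $b<s$.

Suppose that $y\sim_Vy'$ with $y'$ lexicographically smaller than $y$. Take $x\in R$ with $x_V=y$. By (S), replacing $y$ by $y'$ gives a smaller member of the class of $x$, which is impossible. Hence $E_V$ is exactly the equality of two $b$-bit strings.

By forgetting and renaming, equality of any two disjoint tuples of at most $b$ variables has an expression of constant depth over $f$. Two such equalities express $y_1=y_2,\ y_3=y_4,\dots$ and $y_2=y_3,\ y_4=y_5,\dots$. Together with one literal, they force a tuple to be all zeros or all ones. So every term with at most $b$ literals also has an expression of constant depth. Literals have constant cost, by completeness and **RN**.

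For $2^m\le b$, let $\mathit{Mux}(y,j)$ be the bit of $y\in\{0,1\}^{2^m}$ at address $j\in\{0,1\}^m$. Put $y^0=y$, let $y^t$ be a fresh tuple of $2^{m-t}$ variables, and let $\mathit{half}_0,\mathit{half}_1$ denote the two halves of a tuple. Then
$$\mathit{Mux}(y,j)=\exists y^1\cdots y^m\Big(y^m\wedge\bigwedge_{t,e}\big(j_t=e\to y^t=\mathit{half}_e(y^{t-1})\big)\Big).$$
This expression has depth $\log m+O(1)$. Any function $T$ of $m$ bits equals $\exists y\,([y=\text{truth table of }T]\wedge\mathit{Mux}(y,j))$, which adds only constant depth.

Given a 3-CNF $\varphi(x)$, let $T(j_1,e_1,j_2,e_2,j_3,e_3)$ say that the values $x_{j_1}=e_1$, $x_{j_2}=e_2$, $x_{j_3}=e_3$ are those that falsify one of its clauses. This is a function of $3\nu+3=\log b$ bits, and
$$\varphi(x)\equiv\neg\exists j_1e_1j_2e_2j_3e_3\Big(T\wedge\bigwedge_{i=1}^3\big(\mathit{Mux}(x,j_i)\leftrightarrow e_i\big)\Big).$$
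The depth is $\log\nu+O(1)$, so Lemma A.3 applies. □

### Proof of Proposition 3.1

(a) The first claim follows from Definition 2.2, Lemma A.2 and padding. Lemma A.2 also gives $\mathtt{OBDD}_<\le\mathtt{OBDD}_\forall$.

Now suppose that $\mathbf L$ satisfies **RN** and $\mathtt{OBDD}_<\le\mathbf L$. Given $\Sigma\in\mathbf L$ and $X\subseteq\mathit{Vars}(\Sigma)$, rename the variables so that those of $X$ precede the others in $<$. The result has a polysize $\mathtt{OBDD}_<$ sentence, and this sentence has at least $w_X(\Sigma)$ nodes. So $\Sigma$ has polynomial width.

(b) A `MODS` sentence has width at most one plus its number of models, so $\mathtt{OBDD}_\forall\le\mathtt{MODS}$. Parity has width 2, but needs exponential size in `MODS`, `DNF`, `CNF`, `PI` and `IP`.

The functions $\bigwedge_i(x_i\leftrightarrow y_i)$, $\bigvee_i(x_i\wedge y_i)$ and $\bigwedge_i(x_i\vee y_i)$ have width at least $2^n$. The first has linear size in $\mathtt{OBDD}_<$ when the pairs are chosen consecutively. The second has linear size in `IP` and `DNF`, and the third in `PI` and `CNF`. □

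### Proof of Proposition 4.1

By Lemma A.2, sentences of $\mathtt{OBDD}_\forall$ can be put into any common order in polytime. All queries then follow from those of $\mathtt{OBDD}_<$.

For each supported transformation, we compute an OBDD for the result and pad it up to the width bound given by Lemma A.1.

- **RN, CD, ¬C.** Use the usual OBDD operation. The bound is $|\Sigma|+1$.
- **∧BC, ∨BC.** Reorder $\Sigma$ and $\Phi$ to a common order and use the apply operation (Bryant, 1986). The bound is $(|\Sigma|+1)(|\Phi|+1)$.
- **FO, SFO.** Reorder so that the forgotten variables come last. Replace each node that tests one of them by *true* if it is consistent, and by *false* otherwise. The bound is $|\Sigma|+1$.

Finally, each $x_i\leftrightarrow y_i$ has a sentence of constant size, while their conjunction has exponential width. So ∧**C** fails, and by negation so does ∨**C**. □

### Proof of Proposition 5.1

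Suppose that $\mathbf L\le\mathtt{OBDD}_\forall$ but $\mathtt{OBDD}_\forall\not\le\mathbf L$. Take $k=2^\ell$, $p$, $h$, $R$ and $\mathit{Read}$ from Lemma A.6, with $p>k$.

Let $Q=(\{1,\dots,k\}\times\mathbb F_p)^3$. For $T\subseteq Q$, let $\mathit{Sol}(T)$ be the set of $v\in\mathbb F_p^k$ such that no triple $((j_1,v_{j_1}),(j_2,v_{j_2}),(j_3,v_{j_3}))$ lies in $T$. Regard $T$ also as a Boolean function on the codes of triples, and define
$$F_T(x)=\neg\exists j_1z_1j_2z_2j_3z_3\Big(T(j_1,z_1,j_2,z_2,j_3,z_3)\wedge\bigwedge_{i=1}^3\mathit{Read}(x,j_i,z_i)\Big).$$

By property (1) of Lemma A.6, every model $x$ of $F_T$ has $h(x)\in\mathit{Sol}(T)$. By property (2), every $x\in R$ with $h(x)\in\mathit{Sol}(T)$ is a model. Since $h(R)=\mathbb F_p^k$,
$$h(\text{models of }F_T)=\mathit{Sol}(T).\tag{$*$}$$
The atom $T$ has at most $p^6$ models, so its cost is $p^{O(1)}$. Hence $F_T$ has cost $p^{\ell^{O(1)}}$.

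**The case $\mathtt{DNNF}\le\mathbf L$.** The set $\mathit{Par}_k(\mathbb F_p)$ is defined by equations that involve at most three coordinates each. It therefore equals $\mathit{Sol}(T)$ for some $T$. It has $p^r$ members, where $r=\lfloor\sqrt{k/2}\rfloor$.

By $(*)$ and Lemma A.5, $p^r\le p^{\ell^{O(1)}}$. The constant in the exponent does not depend on $k$, so this is false for large $\ell$.

**The case of (H1).** Given $k'\ge4$, let $k$ be the least power of two with $k\ge k'$. For a graph on the vertex set $\mathbb F_p$, let $T$ consist of the triples $((i,y),(j,z),(j,z))$ such that $i,j\le k'$ are distinct and $y,z$ are equal or nonadjacent. By $(*)$, $F_T$ is consistent iff the graph has a $k'$-clique.

The relation $\mathbf L\le\mathtt{OBDD}_\forall$ provides no translation algorithm, so we obtain a sentence for $T$ by renaming. Introduce variables $u=(u_q)_{q\in Q}$, and let $\mathit{Unit}(q,u)$ say that $u$ is the unit vector at $q$. This function has $|Q|$ models, and
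$$T(q)=\exists u\Big(\mathit{Unit}(q,u)\wedge\bigvee_{q'\in T}u_{q'}\Big).$$
Take as advice smallest $\mathbf L$-sentences for $\mathit{Read}$, for $\mathit{Unit}$, and for one positive clause of each length up to $|Q|$. The clause in the display is a renaming of one of these.

By Lemma A.3, we can then compute an $\mathbf L$-sentence for $\exists x.F_T$ in time $p^{\ell^{O(1)}}$. It is equivalent to a constant, which we find by evaluating it on any assignment.

As $\ell\le(\log k')^2$, there is a single constant $a$ such that, for every $k'\ge4$, $k'$-Clique has circuits of size $p^{(\log k')^a}$ on $p$ vertices for infinitely many $p$. This contradicts (H1). □

### Proof of Proposition 5.2

Let $f$ have cost $s$. By Lemma A.2, it suffices to bound $w(f)$, and we may assume $w(f)>s^{512}$. Let $N=2^\nu\ge4$ be the largest power of two with $w(f)>s^{8N^3}$. Then $w(f)\le s^{64N^3}$, so it suffices to show that $N\le(\log s)^{O(1)}$.

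**The case $\mathtt{DNNF}\le\mathbf L$.** The set $\mathit{Par}_N(\mathbb Z)\cap\{0,1\}^N$ has $2^r$ members, where $r=\lfloor\sqrt{N/2}\rfloor$, and it is the set of models of a 3-CNF. Lemma A.7, together with Lemma A.5 for the identity map $h$, gives $r=O(\nu^a\log s)$. Hence $N=O(\log^3s)$.

**The case of (H2).** Translate a 3-CNF by Lemma A.7, forget all variables, and evaluate. This gives circuits of size $s^{O(\nu^a)}$ for 3-SAT on $N$ variables. So either $N$ is bounded by a constant or $N^\varepsilon=O(\nu^a\log s)$. In both cases $N\le(\log s)^{O(1)}$. □

### Proof of Proposition 5.3

(a) Each language below is a subset of `DNNF`, is closed under renaming, and is at least as succinct as $\mathtt{OBDD}_\forall$. Each also has polysize sentences for a function of exponential width.

- **Without ¬C.** Take the disjunctions of $\mathtt{OBDD}_\forall$ sentences. Conjoin disjuncts pairwise, and forget in each disjunct. The function is $\bigvee_i(x_i\wedge y_i)$.
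- **Without FO.** Take the sentences $\bigvee_i(\gamma_i\wedge\Sigma_i)$, where the terms $\gamma_i$ are consistent, mutually exclusive and exhaustive, and $\Sigma_i\in\mathtt{OBDD}_\forall$ shares no variable with $\gamma_i$. To negate, negate each $\Sigma_i$. To conjoin, take each consistent term $\gamma_i\wedge\gamma'_j$ with $\Sigma_i\wedge\Sigma'_j$ conditioned on it. The function is $\mathit{Mux}$.
- **Without ∧BC.** Add to $\mathtt{OBDD}_\forall$ the obvious `DNNF` sentences for $\bigwedge_i(x_i\leftrightarrow y_i)$ and for its negation. Forgetting a variable deletes a pair from the former and makes the latter valid.

(b) A *system* is a conjunction of equations between variables, or equivalently a partition of the variables into classes. A *description of type $(n,\kappa,k)$* presents a function of a set $V$ of at most $n$ variables as
$$f(x)=\Phi\big(x_K,A_1(x),\dots,A_k(x)\big).$$
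Here $K\subseteq V$ has at most $\kappa$ elements, the $A_i$ are systems (fewer than $k$ are allowed), and $\Phi$ is given by its truth table.

*Operations on descriptions.* Negation and renaming preserve the type. Conjunction gives type $(2n,2\kappa,2k)$. We claim that forgetting a set $Y$ gives type $(n,2^k\kappa,2^k)$.

For $I\subseteq\{1,\dots,k\}$, let $A_I=\bigwedge_{i\in I}A_i$, and let $A'_I$ be the restriction of this partition to $V\setminus Y$. From each class of $A_I$ that meets both $K$ and $V\setminus Y$, choose a representative in $V\setminus Y$. Let $K'$ be the set of all representatives, so that $|K'|\le2^k\kappa$.

Fix assignments $y$ to $V\setminus Y$ and $\alpha$ to $K$, and count the extensions $x$ of $y$ with $x_K=\alpha$ that satisfy $A_I$. The count is zero unless $A'_I(y)$ holds, $\alpha$ is constant on each class, and $\alpha$ matches the value of $y$ at each class representative. In that case the count is $2^d$, where $d$ is the number of classes contained in $Y\setminus K$.

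Inclusion–exclusion then gives the number of such extensions that satisfy exactly the systems in $I$. So $\exists Y.f$ is determined by $y_{K'}$ and the bits $A'_I(y)$, and its table can be computed from these counts. This proves the claim.

A description also yields a `DNNF` sentence of size $O(2^{\kappa+k}n^{2k+1})$. Take a disjunction over the true rows of $\Phi$ and, for each system that is false in the row, over the ways to assign 0 and 1 to two variables of one class. Each disjunct is a conjunction of literals and equations, which has a `DNNF` sentence of size $O(n)$.

*Levels.* We choose types $\tau_j=(n_j,\kappa_j,k_j)$, for $j\ge1$, such that:

1. $\kappa_j\le4^j$ and $(k_j+1)\log n_j\le4^j$;
2. $n_{j+1}\ge2n_j$;
3. either $\kappa_{j+1}\ge2n_j$, or else $k_j\ge1$, $\kappa_{j+1}\ge2^{k_j}\kappa_j$ and $k_{j+1}\ge2^{k_j}$.

Each of the four transformations, and also the identity, then maps descriptions of type $\tau_j$ to one of type $\tau_{j+1}$ in time $2^{O(4^j)}$. Under the first alternative of (3), one simply writes out the full truth table.

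A *level $j$ sentence* is the `DNNF` sentence obtained from a description of type $\tau_j$, with one additional inconsistent, decomposable disjunct. This disjunct lists the variables, encodes $j$ and the description, and pads the size to at least $2^{4^j}$. By (1), the total size is $2^{O(4^j)}$. Let $\mathbf L$ consist of the sentences of all levels. Lifting the arguments of a transformation to a common level shows that $\mathbf L$ is first-order closed.

*Choice of types.* Start from $\tau_1=(2,2,0)$. A *plain step* goes from $(n,n,0)$ to $(2n,2n,0)$, and halves the ratio $n_j/4^j$. For $t=1,2,\dots$ in turn, do the following:

- make a long run of plain steps, ending at some level $j-1$;
- set $\tau_j=(2^t4^j,\,2n_{j-1},\,1)$;
- make $t-1$ steps that satisfy (2) and the second alternative of (3) with equality;
- set $\tau_{j+t}=(4^{j+t},4^{j+t},0)$.

The last step is allowed because $2n_{j+t-1}=4^{j+t}$. For $j\le i<j+t$, both $k_i$ and $\kappa_i/n_{j-1}$ are bounded in terms of $t$ alone. So (1) holds if the run of plain steps is long enough. Plain types with arbitrarily many variables occur, so $\mathbf L$ expresses every function.

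Equality of two strings of length $n_j/2=2^{t-1}4^j$ is a single system. It therefore has a level $j$ sentence, of size $2^{O(4^j)}$, while its width is at least $2^{2^{t-1}4^j}$. As $t$ is unbounded, $\mathtt{OBDD}_\forall\not\le\mathbf L$. □
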